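\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\bE}{\overline{\mathbb E}}
\newcommand{\bP}{\overline{\mathbb P}}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\tD}{\widetilde D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kc}{\kappa_{\mathrm{CVaR}}}
\newcommand{\kv}{\kappa_{\mathrm{VaR}}}
\newcommand{\bl}{\mathrm b}

\title{Optimal Resets for Tail Risk Estimation\\ in a Markov Cost Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether a reset policy should look at the trajectory it is about to interrupt when the goal is to estimate a tail risk of the discounted cost of a Markov cost process. For Conditional Value-at-Risk (CVaR) at level $\alpha$, with costs in $[0,1]$ and discount factor $\gamma$, we characterize the exact leading constant of the high-confidence minimax sample complexity. Up to a factor between $\alpha^2$ and $2-\alpha$, this complexity is
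\[
\frac{2\ln(1/\delta)}{(1-\alpha)(1+\gamma)(1-\gamma)^3\,\epsilon^2}.
\]
As $\alpha\to1$, it is attained by resetting with probability $1-\gamma^2$ per step until the accumulated cost crosses an estimate of the Value-at-Risk (VaR), and with probability $1-\gamma$ afterwards. For $\alpha$ near $1$, policies that fix the length of each trajectory before it starts are strictly worse, by a bounded factor. For VaR estimation under a bounded density, we show that they lose a factor $\Theta(\ln\frac1{1-\alpha})$.
\end{abstract}

\section{Introduction}
Risk-sensitive reinforcement learning judges a policy by the tail of its discounted cost. For a random variable $D$ with distribution function $F$ and a level $\alpha\in(0,1)$, the usual measures of this tail are
\begin{equation}\label{e:def}
v_\alpha=\inf\{v:F(v)\ge\alpha\}\qquad\text{and}\qquad
c_\alpha=\min_v\Big\{v+\frac{\E(D-v)^+}{1-\alpha}\Big\},
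\end{equation}
the VaR and the CVaR. The minimum is attained at $v=v_\alpha$ \cite{RU}.

Thoppe, Prashanth and Bhat \cite{TPB} studied the estimation of these quantities in a Markov Cost Process (MCP) that can be restarted at will. They proved lower bounds of order $\epsilon^{-2}$, using costs that are unbounded or grow with $1/\epsilon$, and upper bounds of order $\epsilon^{-2}\ln(1/\epsilon)$ for bounded costs. Their model, which comes from \cite{MMR}, lets the decision to reset depend on the whole history. Their algorithms do not use this freedom: they reset after a fixed number of steps.

For a tail risk this looks wasteful, since only a fraction $1-\alpha$ of the trajectories end up in the tail. On the other hand, a worst-case MCP may reveal very late which trajectories these are. This leads to our question: \emph{what is the best reset policy for VaR and CVaR, and how much does it gain by watching the current trajectory?} We call a policy \emph{blind} if it fixes the length of each trajectory before that trajectory starts. Table~\ref{t:summary} collects our bounds.

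\begin{table}[ht]
\centering
\caption{The constant $\kappa$ in the sample complexity $2\kappa\,\epsilon^{-2}\ln(1/\delta)$, for costs in $[0,1]$. Here $\beta=1-\alpha$, $h=1/\ln(1/\gamma)$ and $\kappa_0=1/(\beta(1+\gamma)(1-\gamma)^3)$. The values $\Lambda,\Lambda_\bl$ are given in Definition~\ref{d:mm}. For VaR, the error is measured in the quantile level and $L$ is a normalized density bound.}
\label{t:summary}
\medskip
\begin{tabular}{llll}
\toprule
Risk measure & Policies & Constant & Reference\\
\midrule
CVaR & all & $\Lambda^2/\beta^2\in[\alpha^2\kappa_0,\ (1+\gamma\beta)\kappa_0]$ & Theorems~\ref{t:lc}, \ref{t:uc}\\
CVaR & blind & $\Lambda_\bl^2/\beta^2$, strictly larger for $\alpha$ near $1$ & Corollary~\ref{c:c}\\
VaR & all & between $\alpha\beta\lceil h\ln L\rceil$ and $\alpha\beta(1+h\ln(2eL))$ & Theorems~\ref{t:lv}, \ref{t:uv}\\
VaR & blind & $(1+o(1))\,h\beta\ln(1/\beta)$ as $\alpha\to1$ & Corollary~\ref{c:v}\\
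\bottomrule
\end{tabular}
\end{table}

The contributions are as follows.
\begin{enumerate}
\item \textbf{Exact constant for CVaR}: For every $\alpha$ and $\gamma$, we identify the minimax constant with the value of an extremal problem for martingales. We evaluate it in closed form up to a factor $1+O(1-\alpha)$.
\item \textbf{Optimal reset policy}: An asymptotically optimal policy needs to know only whether, and when, the accumulated cost has crossed one threshold. An explicit policy with two reset rates is optimal up to a factor $1+O(1-\alpha)$.
\item \textbf{Bounded gain for CVaR}: We also characterize the constant for blind policies. For $\alpha$ near $1$ it is strictly larger, but by a factor of at most $2/\alpha^2$.
\item \textbf{Unbounded gain for VaR}: When the discounted cost has a bounded density, blind policies lose a factor of exact order $\ln\frac1{1-\alpha}$.
\end{enumerate}

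Apart from \cite{TPB}, the closest work concerns the mean. Metelli et al.\ \cite{MMR} compare fixed and geometric trajectory lengths. Poiani et al.\ \cite{P1} optimize a schedule of lengths against a Hoeffding bound, and in \cite{P2} they tune the schedule from earlier batches. Multilevel Monte Carlo \cite{Giles} and randomized truncation \cite{RG,CFPZ} optimize similar allocations. All these schemes are blind. Wang et al.\ \cite{WKS} give near-minimax regret bounds for tabular CVaR control. Bourigault et al.\ \cite{Bour} allocate samples for finite-horizon CVaR evaluation when states can be queried directly, which resets do not permit.

Some of our ingredients are classical. Killing a simulated path at a state-dependent rate is Russian roulette \cite{Kahn}. Refining a sample only while it may lie on either side of a threshold is selective refinement \cite{EHM}; see also \cite{BDM}. Bounding minimax errors through a Hellinger modulus is the approach of \cite{DL}, and martingales with prescribed absolute value appear in \cite{PS}. To our knowledge, the exact constants, the two-rate policy and the separations from all blind algorithms are new.

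Section~\ref{s:pb} sets up the problem. Sections~\ref{s:lb} and \ref{s:ub} state the lower and upper bounds, Section~\ref{s:pf} proves them, and Section~\ref{s:con} concludes.

\section{Problem Formulation and Preliminaries}\label{s:pb}
\textbf{Notations}: Fix $\alpha,\gamma\in(0,1)$ and put
\[
\beta=1-\alpha,\qquad H=\frac1{1-\gamma},\qquad h=\frac1{\ln(1/\gamma)},\qquad \kappa_0=\frac{H^2}{\beta(1-\gamma^2)}.
\]
An MCP consists of a Markov chain $(s_t)_{t\ge0}$ on an arbitrary state space, with kernel $P$ and initial law $\nu$, and a possibly random cost $f_t\in[0,1]$ whose law is determined by $s_t$. Its discounted cost is $D=\sum_{t\ge0}\gamma^tf_t\in[0,H]$, with distribution function $F$.

\textbf{Setup}: An algorithm observes $n$ state--cost pairs and then returns an estimate. After each observation, its reset policy decides whether the next state is drawn from $P$ or afresh from $\nu$. The decision may use all earlier observations and a random seed. In \cite{TPB} the policy reads only the states. Our hard instances have known deterministic costs, so the lower bounds hold under either convention.

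\begin{definition}[Blind policy]
A policy is blind if the length of each trajectory is a function of the earlier trajectories and the seed.
\end{definition}

\textbf{Research Goals}: We consider two problems.
\begin{itemize}
\item \emph{CVaR}: over all MCPs, return $\hat c$ with $|\hat c-c_\alpha|\le\epsilon$.
\item \emph{VaR}: over all MCPs for which $D$ has a density bounded by $L/H$, where $L>1$ is fixed, return $\hat v$ with $|F(\hat v)-\alpha|\le\epsilon$. If the density is at least $\ell$ near $v_\alpha$, this gives $|\hat v-v_\alpha|\le\epsilon/\ell$ for small $\epsilon$.
\end{itemize}
Let $N(\epsilon,\delta)$ be the least $n$ for which some algorithm succeeds with probability at least $1-\delta$ on every MCP of the class. We study
\[
\kappa=\lim_{\epsilon\to0}\lim_{\delta\to0}\frac{\epsilon^2N(\epsilon,\delta)}{2\ln(1/\delta)}.
\]
We do not presume that the limits exist: a lower bound on $\kappa$ refers to lower limits, and an upper bound to upper limits. We write $\kc$ and $\kv$ for the two problems, and $\kc^\bl$ and $\kv^\bl$ when only blind policies are allowed.

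The CVaR constants will be expressed through the following problem.

\begin{definition}[Marked martingale]\label{d:mm}
Take a finite probability space with a filtration $(\cF_t)_{t\ge0}$ that is constant from time $T$ on. A \emph{marked martingale} of horizon $T$ is a martingale $(x_t)$ of mean zero together with a stopping time $\tau\in\{0,\dots,T,\infty\}$ such that $\Pp(\tau<\infty)\le\beta$. Its value is
\[
J(x,\tau)=\E\sum_{t\ge\tau}\gamma^tx_t^+ .
\]
It is \emph{admissible} if $\E x_\sigma^2\le\E(\sigma+1)$ for every bounded stopping time $\sigma$. It is \emph{weakly admissible} if this holds for constant $\sigma$. The suprema of $J$ over admissible and weakly admissible marked martingales, of all horizons, are denoted by $\Lambda=\Lambda(\beta)$ and $\Lambda_\bl=\Lambda_\bl(\beta)$, respectively.
\end{definition}

In the proofs, $x_t$ measures the evidence that a trajectory gives for one MCP against another, and $\tau$ is the time at which the trajectory enters the tail. Admissibility says that no stopping rule collects more than one unit of information per observation.

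\section{Lower Bounds}\label{s:lb}
\subsection{CVaR}
\begin{theorem}[Lower bound for CVaR]\label{t:lc}\leavevmode
\begin{enumerate}
\item[(a)] $\kc\ge\Lambda^2/\beta^2$ and $\kc^\bl\ge\Lambda_\bl^2/\beta^2$.
\item[(b)] $\Lambda^2/\beta^2\ge\alpha^2\kappa_0$.
\item[(c)] For every $\gamma$, we have $\liminf_{\alpha\to1}\Lambda_\bl^2/(\beta^2\kappa_0)>1$. This lower limit exceeds $1.04$ when $\gamma$ is close enough to $1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{p:lc}.\end{proof}

\begin{remark}
The hard instances are finite chains with deterministic costs in $\{0,1\}$.
\end{remark}

\subsection{VaR}
\begin{theorem}[Lower bound for VaR]\label{t:lv}
For every integer $u\ge0$ with $\gamma^u>\beta$,
\[
\kv\ge\alpha\beta\lceil h\ln L\rceil\qquad\text{and}\qquad \kv^\bl\ge(u+1)\,\beta\,(1-\beta\gamma^{-u}).
\]
\end{theorem}
\begin{proof}See Section~\ref{p:lv}.\end{proof}

\begin{remark}
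The first bound diverges with $L$. Thus, without an upper bound on the density, no policy achieves the rate $\epsilon^{-2}\ln(1/\delta)$.
\end{remark}

\section{Upper Bounds}\label{s:ub}
\subsection{CVaR}
Our algorithm spends a small fraction of its budget on a pilot run, which yields a threshold $v_0$ whose quantile level is slightly below $\alpha$. On each later trajectory, $\tau$ is the first time at which the accumulated discounted cost exceeds $v_0$. We write $\sigma$ for the last time observed before the reset, so the trajectory uses $\sigma+1$ observations.

\begin{definition}[Crossing rule]
A \emph{crossing rule} of horizon $T$ is given by integers $b\in[0,T]$ and $g(k)\in[k,T]$ for $0\le k\le b$. It stops at $\sigma=g(\tau)$ if $\tau\le b$, and at $\sigma=b$ otherwise.
\end{definition}

\begin{definition}[Two-rate rule]
After observing time $t$, the \emph{two-rate rule} resets with probability $1-\gamma^2$ if $t<\tau$, and with probability $1-\gamma$ if $t\ge\tau$.
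\end{definition}

\begin{theorem}[Upper bound for CVaR]\label{t:uc}\leavevmode
\begin{enumerate}
\item[(a)] Random crossing rules achieve $\kc\le\Lambda^2/\beta^2$.
\item[(b)] The two-rate rule achieves a constant of at most $(1+\gamma\beta)\kappa_0$.
\item[(c)] $\kc^\bl\le\Lambda_\bl^2/\beta^2\le(1+\gamma)\kappa_0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{p:uc}.\end{proof}

Theorems~\ref{t:lc} and \ref{t:uc} together give our main result.

\begin{corollary}\label{c:c}
For all $\alpha,\gamma\in(0,1)$, we have $\kc=\Lambda^2/\beta^2$ and $\kc^\bl=\Lambda_\bl^2/\beta^2$. Moreover,
\[
\alpha^2\le\frac{\kc}{\kappa_0}\le1+\gamma(1-\alpha),\qquad
\frac{\kc^\bl}{\kc}\le\frac{1+\gamma}{\alpha^2},\qquad
\liminf_{\alpha\to1}\frac{\kc^\bl}{\kc}>1 .
\]
\end{corollary}

\begin{remark}
At $\alpha=0.99$, the constant lies between $0.98\kappa_0$ and $1.01\kappa_0$ for every $\gamma$. For costs in $[-K,K]$, as in \cite{TPB}, it is multiplied by $4K^2$. The bound for the fixed-length estimator of \cite{TPB} is larger by a factor of order $\ln(1/\epsilon)$.
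\end{remark}

\begin{remark}
The two rates have a simple explanation. A trajectory that enters the tail at time $t$ can overshoot by $H\gamma^t$. The tail has only mass $\beta$ to share among the entry times, and the hardest division is proportional to $\gamma^{2t}$. This calls for the survival probability $\gamma^{2t}$. Trajectories already in the tail are rare, so following them longer costs little.
\end{remark}

\subsection{VaR}
Here the pilot run gives an interval around $v_\alpha$. A trajectory is reset as soon as its discounted cost is certain to miss that interval.

\begin{theorem}[Upper bound for VaR]\label{t:uv}
For every integer $u\ge0$,
\[
\kv\le\alpha\beta\,(1+h\ln(2eL))\qquad\text{and}\qquad\kv^\bl\le(u+2H)(\beta+L\gamma^u).
\]
\end{theorem}
\begin{proof}See Section~\ref{p:uv}.\end{proof}

\begin{corollary}\label{c:v}
Fix $\gamma$ and $L$, and let $\alpha\to1$. Then $\kv=\Theta(\beta)$, whereas $\kv^\bl=(1+o(1))\,h\beta\ln(1/\beta)$.
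\end{corollary}
\begin{proof}
Take $\gamma^u$ of order $\beta\ln(1/\beta)$ in Theorem~\ref{t:lv}, and of order $\beta/\ln(1/\beta)$ in Theorem~\ref{t:uv}.
\end{proof}

\section{Proofs}\label{s:pf}
\subsection{Proof of Theorem~\ref{t:lc}}\label{p:lc}
Both lower bounds use one testing inequality. Take an MCP and a function $x$ of the state with $Px=x$, $\int x\,d\nu=0$ and $|x|\le B$. Then $x_t=x(s_t)$ is a martingale of mean zero. For $0<\theta\le1/(2B)$, define two MCPs with the same states and costs by
\[
\nu_\pm(ds)=(1\pm\theta x(s))\,\nu(ds),\qquad
P_\pm(ds'|s)=\frac{1\pm\theta x(s')}{1\pm\theta x(s)}\,P(ds'|s).
\]
Their laws of $(s_0,\dots,s_t)$ have densities $1\pm\theta x_t$ with respect to the original one.

\begin{lemma}\label{l:test}
Suppose $\E x_\sigma^2\le\E(\sigma+1)$ for all bounded stopping times $\sigma$. Then every algorithm with budget $n$ and every event $A$ determined by its run satisfy
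\[
\Pp_+(A)+\Pp_-(A^c)\ge\exp\big(-n\theta^2(\tfrac12+\theta B)-\theta\sqrt n\big).
\]
For blind algorithms, it suffices that the hypothesis hold for constant $\sigma$.
\end{lemma}
\begin{proof}
Run the algorithm on the original MCP. For $j\le n$, let $X_j$ be the value of $x$ at the last observed state of trajectory $j$, and let $X_j=0$ if there is no such trajectory. The likelihood ratios of the whole run are $Z_\pm=\prod_j(1\pm\theta X_j)$.

Given the seed and the earlier trajectories, trajectory $j$ is a fresh copy of the chain stopped at a bounded stopping time. This time is constant if the policy is blind. Hence the $X_j$ are martingale differences, and $\E\sum_jX_j^2$ is at most the total length $n$. In particular, $\E|\sum_jX_j|\le\sqrt n$. Since $\ln(1+y)\ge y-y^2/2-|y|^3$ for $|y|\le1/2$,
\[
\ln\min(Z_+,Z_-)\ge-\theta\Big|\sum_jX_j\Big|-\theta^2(\tfrac12+\theta B)\sum_jX_j^2 .
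\]
Now use $\Pp_+(A)+\Pp_-(A^c)\ge\E\min(Z_+,Z_-)$ and Jensen's inequality.
\end{proof}

We use the lemma as follows. Let $d>0$. Suppose that, for small $\theta$, both tilted MCPs belong to the class and no answer is correct for both when $\theta d>\epsilon$. Let $A$ be the event that the answer is correct for the minus instance, and let $\theta$ decrease to $\epsilon/d$. The lemma shows that the minimax failure probability decays in $n$ with exponent at most $(\epsilon/d)^2(\frac12+\epsilon B/d)$. Therefore
\begin{equation}\label{e:sep}
\kappa\ge d^2 .
\end{equation}

\textbf{Part (a).} We can \emph{thin} a marked martingale by replacing $\tau$ with $\infty$ according to an independent coin tossed at time $0$. This multiplies $J$ and $\Pp(\tau<\infty)$ by the same factor and preserves both kinds of admissibility. Consequently,
\begin{equation}\label{e:cont}
\Lambda(\beta')\le(\beta'/\beta)\,\Lambda(\beta)\quad\text{for }\beta'>\beta,
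\end{equation}
and the same holds for $\Lambda_\bl$. Thinning also shows that both suprema may be restricted to $\Pp(\tau<\infty)<\beta$.

Take such a marked martingale with $J>0$. Form the chain whose states are the pairs $(t,\text{atom of }\cF_t)$ for $t\le T$, with those at time $T$ absorbing. Give it the cost $f_t=\one\{\tau\le t,\ x_t>0\}$. For small $\theta$, we have $\Pp_\pm(D>0)\le\Pp_\pm(\tau<\infty)<\beta$. Hence $v_\alpha=0$ and $c_\alpha=\E_\pm D/\beta$ in the tilted MCPs. Their CVaRs differ by
\[
\frac{2\theta}\beta\sum_t\gamma^t\E[x_tf_t]=\frac{2\theta J}{\beta}.
\]
So \eqref{e:sep} holds with $d=J/\beta$. Taking suprema proves (a).

\textbf{Part (b).} Choose $p_0,\dots,p_T>0$ with sum at most $\beta$. Let $\Pp(\tau=t)=p_t$ and $S_t=\Pp(\tau>t)\ge\alpha$, and use the filtration generated by $\tau$. Starting from $x_{-1}=0$, set
\[
x_t-x_{t-1}=\sqrt{S_t/p_t}\;\one\{\tau=t\}-\sqrt{p_t/S_t}\;\one\{\tau>t\},\qquad t\le T .
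\]
Given $\tau\ge t$, this increment has mean $0$ and variance $1$. Otherwise it vanishes. So $x$ is admissible by optional stopping. On $\{\tau=k\}$, it stays from time $k$ on at the value
\[
y_k=\sqrt{S_k/p_k}-\sum_{j<k}\sqrt{p_j/S_j}.
\]
Since $S_j-\sum_{k>j}p_k\ge\alpha$, we get
\[
J\ge H\sum_k\gamma^kp_ky_k
=H\sum_j\sqrt{\frac{p_j}{S_j}}\Big(\gamma^jS_j-\sum_{k>j}\gamma^kp_k\Big)
\ge\alpha H\sum_j\gamma^j\sqrt{p_j}.
\]
Take $p_j=\beta(1-\gamma^2)\gamma^{2j}$ and let $T\to\infty$. This gives $\Lambda\ge\alpha\Lambda_0$, where
\[
\Lambda_0:=H\sqrt{\beta/(1-\gamma^2)}=\beta\sqrt{\kappa_0}.
\]

\textbf{Part (c).} Fix an integer $u\ge1$. Up to time $u-1$, use the construction above with
\[
p_j=\frac{\beta(1-\gamma^2)\gamma^{2j}}{1-\gamma^{2u}},\qquad j<u.
\]
Afterwards, keep $x$ constant on $\{\tau=\infty\}$. On $\{\tau=k\}$, let $x_t=\pm|y_k|\sqrt{(t+1)/u}$ for $t\ge u$, with the sign drawn so that the conditional mean is $x_{t-1}$. This is possible because the absolute value does not decrease. Then $\E x_t^2\le\frac{t+1}u\E x_{u-1}^2\le t+1$ for $t\ge u$. So freezing $x$ at any later time gives a weakly admissible marked martingale. Also,
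\[
\E[x_t^+\mid\tau=k]\ge y_k+\frac{y_k}2\Big(\sqrt{\tfrac{t+1}u}-1\Big),\qquad t\ge u.
\]
As $\beta\to0$, we have $p_ky_k=(1+o(1))\sqrt{p_k}$. Sending the freezing time to infinity and summing the geometric series in $k$, we obtain
\[
\liminf_{\beta\to0}\frac{\Lambda_\bl}{\Lambda_0}\ \ge\ \sqrt{1-\gamma^{2u}}+\frac{(1-\gamma^2)(1-\gamma^u)}{2\sqrt{1-\gamma^{2u}}}\sum_{t\ge u}\gamma^t\Big(\sqrt{\tfrac{t+1}u}-1\Big).
\]
For fixed $\gamma$, the first term is at least $1-\gamma^{2u}$, and the second is at least a positive constant times $\gamma^u/u$. Their sum thus exceeds $1$ for large $u$. If instead $u=\lceil H\rceil$ and $\gamma\to1$, the right side tends to
\[
\sqrt{1-e^{-2}}+\frac{1-e^{-1}}{\sqrt{1-e^{-2}}}\int_1^\infty e^{-s}(\sqrt s-1)\,ds .
\]
The integral equals $\int_1^\infty e^{-y^2}dy>0.139$. The limit is therefore above $1.024$, and its square is above $1.04$. \qed

\subsection{Proof of Theorem~\ref{t:lv}}\label{p:lv}
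Fix integers $k,u\ge0$ with $\gamma^{-k}<L$ and $b:=\beta\gamma^{-u}<1$. The chain moves deterministically, at cost $0$, before time $k$. At time $k$ it enters one of two branches.
\begin{itemize}
\item With probability $1-\gamma^u$, it draws $U$ uniformly from $[0,1-\gamma^u]$ and pays $U$ forever.
\item With probability $\gamma^u$, it pays $1$ at times $k,\dots,k+u-1$. At time $k+u$, it draws $U'$ uniformly from $[0,1]$ and pays $U'$ forever.
\end{itemize}
Then $D/(H\gamma^k)$ equals $U$ or $1-\gamma^u+\gamma^uU'$, so it is uniform on $[0,1]$. The event $\{D>v\}$, where $v=\alpha H\gamma^k$, occurs exactly when the second branch is taken and $U'>1-b$.

Put $w=\beta(1-b)$ and $a=\sqrt{(k+u+1)/w}$. Let $x=a(\one\{U'>1-b\}-b)$ once $U'$ has been drawn, and let $x=0$ in all other states. Then $\E x_t^2=0$ for $t<k+u$, and $\E x_t^2=a^2w=k+u+1$ for $t\ge k+u$. So the hypothesis of Lemma~\ref{l:test} holds for constant times. If $u=0$, it holds for all stopping times, since each is either a constant smaller than $k$ or is always at least $k$.

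For small $\theta$, the tilted laws of $D$ have densities at most $(1+\theta a)/(H\gamma^k)\le L/H$. They satisfy $F_\pm(v)=\alpha\mp\theta aw$. When $\theta aw>\epsilon$, any $\hat v\le v$ is wrong for the plus instance and any $\hat v>v$ is wrong for the minus instance. Hence \eqref{e:sep} gives the lower bound
\[
a^2w^2=(k+u+1)\,\beta\,(1-\beta\gamma^{-u}).
\]
Take $u=0$ and $k=\lceil h\ln L\rceil-1$ for general policies, and $k=0$ for blind ones. \qed

\subsection{A confidence set}\label{p:conf}
From here on, $\epsilon$ is small, and $o(1)$ refers to $\epsilon\to0$, uniformly over MCPs. Let $T=O(\ln(1/\epsilon))$ be the least integer with $H\gamma^{T+1}\le\epsilon^2/2$. Round every cost down to a multiple of $\epsilon^2/(2H)$. For $t\le T$, let $\cF_t$ be generated by the rounded costs at times $0,\dots,t$, and let $\tD_t$ be their discounted sum. Put $\tD_{-1}=0$ and $\tD=\tD_T$. Then
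\begin{equation}\label{e:round}
D-\epsilon^2\le\tD\le D,\qquad \tD_t\le\tD\le\tD_t+H\gamma^{t+1}.
\end{equation}

For any two MCPs with laws $\Pp_+$ and $\Pp_-$, let $\bP=(\Pp_++\Pp_-)/2$. Define $x_t\in[-1,1]$ by requiring that $\Pp_\pm$ have density $1\pm x_t$ with respect to $\bP$ on $\cF_t$, and put $x_t=x_T$ for $t>T$. Under $\bP$, this is a martingale of mean zero.

\begin{lemma}\label{l:conf}
Let $\sigma\le T$ be a randomized stopping time of $(\cF_t)$, and let $r=O(\epsilon^2)$ be positive. From $n$ observations, collected by applying $\sigma$ independently to each trajectory, one can construct a set $\mathcal C$ of MCPs with two properties.
\begin{enumerate}
\item[(i)] For fixed $\epsilon$, the true MCP lies outside $\mathcal C$ with probability at most $e^{-nr}$ times a polynomial in $n$ that does not depend on the MCP.
\item[(ii)] Any two members of $\mathcal C$ satisfy $\bE x_\sigma^2\le(2+o(1))\,r\,\bE(\sigma+1)$.
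\end{enumerate}
\end{lemma}
\begin{proof}
The record of a trajectory is its sequence of rounded costs up to time $\sigma$. Records lie in a finite set $O$. Let $m$ be the number of completed trajectories, $\hat Q$ the empirical law of their records, and $\hat\ell\le T+1$ their mean length. Note that $m\hat\ell\ge n-T$. Let $\mathcal C$ consist of the MCPs whose record law $Q$ satisfies
\[
m\,\KL(\hat Q\|Q)\le(n-T)r .
\]
For a fixed number $m$ of independent records, $\Pp(m\,\KL(\hat Q\|Q)>z)\le(m+1)^{|O|}e^{-z}$ \cite[Theorem 11.2.1]{CT}. A union bound over $m\le n$ proves (i).

Two members of $\mathcal C$ satisfy $\KL(\hat Q\|Q_\pm)\le r\hat\ell$. Pinsker's inequality then gives
\[
\hat\ell\le\bE(\sigma+1)+(T+1)^{3/2}\sqrt r=(1+o(1))\,\bE(\sigma+1).
\]
The probability of a record is the probability of its costs times a factor that depends only on the stopping rule. Hence $\sum_{o\in O}\sqrt{Q_+(o)Q_-(o)}=\bE\sqrt{1-x_\sigma^2}$. Two applications of Jensen's inequality yield
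\[
2r\hat\ell\ge\KL(\hat Q\|Q_+)+\KL(\hat Q\|Q_-)\ge-2\ln\bE\sqrt{1-x_\sigma^2}\ge-\ln(1-\bE x_\sigma^2)\ge\bE x_\sigma^2 ,
\]
which proves (ii).
\end{proof}

\textbf{Pilot run.} Fix a small $\rho>0$. The pilot run consists of $m_0=\lfloor\rho n/(T+1)\rfloor$ trajectories of length $T+1$. Let $\hat F$ be their empirical distribution function of $\tD$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart},
\begin{equation}\label{e:dkw}
\sup_v|\hat F(v)-\Pp(\tD\le v)|<z
\end{equation}
except with probability at most $2e^{-2m_0z^2}$. We use $z=\rho$ for CVaR and $z=\sqrt\epsilon$ for VaR. In both cases, the exponent $2\rho z^2/(T+1)$ exceeds $r=O(\epsilon^2)$ for small $\epsilon$. We apply Lemma~\ref{l:conf} to the remaining observations, conditionally on the pilot run. An algorithm that is correct whenever \eqref{e:dkw} holds and $\mathcal C$ contains the true MCP therefore has failure exponent at least $(1-\rho)r$.

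\subsection{Proof of Theorem~\ref{t:uc}}\label{p:uc}
The main step is to find one stopping rule that works against all marked martingales.

\begin{lemma}\label{l:dual}
For every $T$, there is a distribution on crossing rules such that every marked martingale of horizon $T$, admissible or not, satisfies
\begin{equation}\label{e:key}
J(x,\tau)^2\;\E(\sigma+1)\le\Lambda^2\,\E x_\sigma^2,
\end{equation}
where the rule is drawn independently of $(x,\tau)$. The same holds with $\Lambda_\bl$ in place of $\Lambda$ for some distribution on the constant times $0,\dots,T$.
\end{lemma}
\begin{proof}
Both constants are finite, because the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:crude}
\Lambda\le\Lambda_\bl\le\sum_t\gamma^t\sqrt{\beta(t+1)}\le\sqrt{\beta H^3}.
\end{equation}

\emph{Step 1: crossing rules suffice.} Suppose that $\E x_\sigma^2\le\E(\sigma+1)$ for every crossing rule. We show that $J(x,\tau)\le\Lambda$. For $k\le t\le T$ with $\Pp(\tau=k)>0$, put
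\[
\mu_k=\E[x_k\mid\tau=k],\qquad\xi_{k,t}=\E[x_t^2\mid\tau=k]^{1/2}.
\]
Then $|\mu_k|\le\xi_{k,k}\le\xi_{k,k+1}\le\cdots$. Define a process $x'$ as follows. On $\{\tau>t\}$, let $x'_t=\E[x_t\mid\tau>t]$. On $\{\tau=k\}$, let $x'_t=\pm\xi_{k,t}$ for $t\ge k$. The signs are drawn with fresh randomness, so that $x'_k$ has conditional mean $\mu_k$ and each later $x'_t$ has conditional mean $x'_{t-1}$.

Use the filtration generated at time $t$ by $x'_0,\dots,x'_t$ and the events $\{\tau=k\}$, $k\le t$. We have $\E[x'_t\mid\tau\ge t]=\E[x_t\mid\tau\ge t]$. This is $0$ for $t=0$, and it is the value of $x'_{t-1}$ on $\{\tau\ge t\}$ for $t\ge1$. So $(x',\tau)$ is a marked martingale. Moreover,
\[
\E[x_t^+\mid\tau=k]\le\tfrac12(\mu_k+\xi_{k,t})=\E[(x'_t)^+\mid\tau=k],
\]
so $J(x,\tau)\le J(x',\tau)$. Every crossing rule satisfies $\E(x'_\sigma)^2\le\E x_\sigma^2$: the contributions of $\{\tau=k\}$ agree for $k\le b$, and Jensen's inequality applies on $\{\tau>b\}$.

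It remains to see that $x'$ is admissible. Take any stopping time of the new filtration. Since $x'$ is constant after $T$, we may assume it is at most $T$. The event $\{\tau>t\}$ is an atom at time $t$. So there is a constant $b$ such that the stopping time equals $b$ on $\{\tau>b\}$ and is at least $\tau$ elsewhere. On $\{\tau=k\}$ with $k\le b$, the payoffs $(x'_t)^2-(t+1)$, $k\le t\le T$, are deterministic. Stopping there at a maximizing time $g(k)$ does not decrease the expected payoff. The result is a crossing rule, whose expected payoff is at most $0$. Hence $x'$ is admissible, and $J(x,\tau)\le\Lambda$.

\emph{Step 2: duality.} There are finitely many crossing rules. Consider the vectors
\[
\Big(2J(x,\tau),\ \big(\E x_\sigma^2-\E(\sigma+1)\big)_\sigma\Big),
\]
as $(x,\tau)$ ranges over marked martingales of horizon $T$. They form a convex set, because two marked martingales can be mixed by a coin at time $0$. For $x=0$, all coordinates after the first are negative. By Step 1 and the Lagrange multiplier theorem under Slater's condition, there are $\lambda_\sigma\ge0$ such that every marked martingale satisfies
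\[
2J-I+C\le2\Lambda,\qquad\text{where }I=\sum_\sigma\lambda_\sigma\E x_\sigma^2,\quad C=\sum_\sigma\lambda_\sigma\E(\sigma+1).
\]
Replacing $x$ with $\theta x$ gives $2\theta J-\theta^2I\le2\Lambda-C$ for all $\theta\ge0$. Since some marked martingale has $J>0$, the multipliers are not all zero, and so $C>0$. Optimizing over $\theta$ gives
\[
J^2\le I(2\Lambda-C)\le I\Lambda^2/C .
\]
Normalizing $\lambda$ proves \eqref{e:key}. For constant times, repeat Step 2 with the definition of $\Lambda_\bl$ in place of Step 1.
\end{proof}

\textbf{Part (a).} Let $\beta'=\beta+2\rho<1$, and let $v_0\ge0$ be the $(\alpha-\rho)$-quantile of $\hat F$. Call an MCP \emph{plausible} if
\[
\Pp(\tD>v_0)\le\beta'\qquad\text{and}\qquad v_\alpha(\tD)\ge v_0 .
\]
Under \eqref{e:dkw} with $z=\rho$, the true MCP is plausible. Let $\tau$ be the first $t\le T$ with $\tD_t>v_0$, or $\infty$ if there is none. Sample with the rule of Lemma~\ref{l:dual} for the mass $\beta'$, and form $\mathcal C$ with
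\[
r=\frac{(1-\rho)\beta^2\epsilon^2}{2\Lambda(\beta')^2}.
\]
Return the midpoint of the range of $c_\alpha(\tD)$ over the plausible members of $\mathcal C$, or $0$ if there are none.

Take two plausible members $\Pp_\pm$ of $\mathcal C$, and write $c_\pm$ for their values of $c_\alpha(\tD)$. Under $\bP$, the pair $(x,\tau)$ is a marked martingale for the mass $\beta'$. Let $v\ge v_0$ be the VaR of $\tD$ under $\Pp_-$, and write
\[
(\tD-v)^+=\sum_{t=0}^TY_t,\qquad Y_t=(\tD_t-v)^+-(\tD_{t-1}-v)^+ .
\]
Each $Y_t$ is $\cF_t$-measurable, lies in $[0,\gamma^t]$, and vanishes for $t<\tau$. By \eqref{e:def},
\[
c_+-c_-\le\frac{\E_+(\tD-v)^+-\E_-(\tD-v)^+}\beta=\frac2\beta\sum_t\bE[x_tY_t]\le\frac2\beta J(x,\tau).
\]
By \eqref{e:key} and Lemma~\ref{l:conf}(ii), the right side is at most
\[
\frac{2\Lambda(\beta')}\beta\sqrt{(2+o(1))r}=2\epsilon\sqrt{1-\rho+o(1)}\le2(\epsilon-\epsilon^2).
\]
By \eqref{e:round}, $|c_\alpha(\tD)-c_\alpha(D)|\le\epsilon^2$. The midpoint is therefore $\epsilon$-accurate whenever the true MCP is a plausible member of $\mathcal C$. It follows that
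\[
\kc\le\frac{\Lambda(\beta')^2}{(1-\rho)^2\beta^2}.
\]
Let $\rho\to0$ and use \eqref{e:cont}.

\textbf{Part (b).} Under the two-rate rule, the conditional probability of $\sigma=t$ given the trajectory is $w_t=(1-\gamma)\gamma^{\tau+t}$ for $t\ge\tau$. Every marked martingale thus satisfies
\[
J^2\le\Big(\E\sum_{t\ge\tau}w_tx_t^2\Big)\Big(\E\sum_{t\ge\tau}\frac{\gamma^{2t}}{w_t}\Big)\le\beta H^2\,\E x_\sigma^2 .
\]
The conditional mean length is $1/(1-\gamma^2)$ when $\tau=\infty$, and at most $H=(1+\gamma)/(1-\gamma^2)$ otherwise. So $\E(\sigma+1)\le(1+\gamma\beta)/(1-\gamma^2)$. Replacing $\sigma$ with $\min(\sigma,T)$ leaves $x_\sigma$ unchanged and does not increase the length. Hence \eqref{e:key} holds for this rule with $(1+\gamma\beta)\beta H^2/(1-\gamma^2)$ in place of $\Lambda^2$. This expression is continuous in $\beta$, so the proof of (a) applies.

\textbf{Part (c).} Repeat the proof of (a) with the constant times of Lemma~\ref{l:dual}. The resulting policy is blind, so $\kc^\bl\le\Lambda_\bl^2/\beta^2$. By \eqref{e:crude}, this is at most $H^3/\beta=(1+\gamma)\kappa_0$. \qed

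\subsection{Proof of Theorem~\ref{t:uv}}\label{p:uv}
Let $v_1$ and $v_2$ be the quantiles of $\hat F$ at levels $\alpha-2\sqrt\epsilon$ and $\alpha+2\sqrt\epsilon$. Now call an MCP plausible if it obeys the density bound and
\[
\alpha-4\sqrt\epsilon<F(v_1)<\alpha<F(v_2)<\alpha+4\sqrt\epsilon .
\]
By \eqref{e:round}, the distribution functions of $D$ and $\tD$ differ by at most $L\epsilon^2$. So \eqref{e:dkw} with $z=\sqrt\epsilon$ gives $\sup|\hat F-F|<2\sqrt\epsilon$. Since $F$ is continuous, the true MCP is then plausible.

The correct answers for an MCP form the compact interval $\{v:|F(v)-\alpha|\le\epsilon\}$. We will choose $\sigma$ and $r$ so that the intervals of the plausible members of $\mathcal C$ intersect pairwise. They then have a common point, which the algorithm returns.

Suppose that two plausible members have disjoint intervals, with that of $\Pp_-$ on the left. By continuity, some $v$ between the intervals satisfies $F_+(v)+F_-(v)=2\alpha$. Then $v_1<v<v_2$ and $F_-(v)-F_+(v)>2\epsilon$. The event $A=\{\tD>v\}$ therefore satisfies
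\begin{equation}\label{e:gap}
\bP(A)=\beta+o(1),\qquad\bE[x_T\one_A]\ge\epsilon-L\epsilon^2 .
\end{equation}
For each of the two claimed bounds $\bar\kappa$, we give a rule $\sigma$ such that
\begin{equation}\label{e:mod}
\big(\bE[x_T\one_A]\big)^2\;\bE(\sigma+1)\le(\bar\kappa+o(1))\,\bE x_\sigma^2 .
\end{equation}
With $r=(1-\rho)\epsilon^2/(2\bar\kappa)$, Lemma~\ref{l:conf}(ii) and \eqref{e:mod} contradict \eqref{e:gap} for small $\epsilon$. Letting $\rho\to0$ then proves the theorem.

\textbf{General policies.} Let $\sigma$ be the first $t$ at which $[\tD_t,\tD_t+H\gamma^{t+1}]$ misses $[v_1,v_2]$, or $T$ if there is none. Then $A\in\cF_\sigma$, so
\[
\big(\bE[x_T\one_A]\big)^2=\big(\bE[x_\sigma(\one_A-\bP(A))]\big)^2\le(\alpha\beta+o(1))\,\bE x_\sigma^2 .
\]
If $\sigma\ge t$, then $\tD$ is within $H\gamma^t$ of $[v_1,v_2]$. This has probability at most $8\sqrt\epsilon+2L\gamma^t+L\epsilon^2$. Since $T\sqrt\epsilon\to0$,
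\[
\bE(\sigma+1)\le\sum_{t\ge0}\min(1,2L\gamma^t)+o(1)\le1+h\ln(2L)+h+o(1).
\]
This gives \eqref{e:mod} with $\bar\kappa=\alpha\beta(1+h\ln(2eL))$.

\textbf{Blind policies.} Draw $\sigma\le T$ in advance, with $q_t:=\Pp(\sigma\ge t)=\min(1,\gamma^{(t-u)/2})$ for $t\le T$. Then
\[
\bE(\sigma+1)\le u+\frac1{1-\sqrt\gamma}\le u+2H .
\]
Put $M_t=\bP(A\mid\cF_t)$, $M_{-1}=\bP(A)$ and $x_{-1}=0$, and write $\Delta$ for increments. Martingale increments are orthogonal, so $\bE x_\sigma^2=\sum_tq_t\bE(\Delta x_t)^2$ and
\[
\big(\bE[x_T\one_A]\big)^2=\Big(\sum_{t=0}^T\bE[\Delta x_t\,\Delta M_t]\Big)^2\le\bE x_\sigma^2\;\sum_{t=0}^T\frac{\bE(\Delta M_t)^2}{q_t}.
\]
Let $R_t=\sum_{s=t}^T\bE(\Delta M_s)^2=\bE[M_{t-1}(1-M_{t-1})]$. If $0<M_{t-1}<1$, then $|\tD-v|\le H\gamma^t$. For $t\le T$, this has probability at most $2L\gamma^t+L\epsilon^2/H\le4L\gamma^t$, by the choice of $T$. Thus $R_t\le L\gamma^t$, while $R_0\le\beta+o(1)$. Summation by parts gives
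\begin{align*}
\sum_{t=0}^T\frac{\bE(\Delta M_t)^2}{q_t}&=R_0+\sum_{t=u+1}^TR_t\Big(\frac1{q_t}-\frac1{q_{t-1}}\Big)\\
&\le R_0+L\gamma^u(1-\sqrt\gamma)\sum_{j\ge1}\gamma^{j/2}\le\beta+L\gamma^u+o(1).
\end{align*}
This gives \eqref{e:mod} with $\bar\kappa=(u+2H)(\beta+L\gamma^u)$. \qed

\section{Conclusions}\label{s:con}
At levels near $1$, optimal estimation of VaR and CVaR requires resets that depend on the current trajectory. The gain is a bounded factor for CVaR and a factor of order $\ln\frac1{1-\alpha}$ for VaR.

These results are asymptotic, with $\delta\to0$ before $\epsilon\to0$, and the confidence sets in the proofs are not computationally efficient. For fixed $\alpha$, the CVaR constant is characterized exactly but evaluated only up to a factor $1+O(1-\alpha)$. For $\gamma$ near $1$, we have placed the CVaR gain as $\alpha\to1$ between $1.04$ and $2$ without computing it. The corresponding constant for the variance remains open.

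\end{document}
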